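\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm,braket,algorithmic,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Quantum algorithm for the arrival-time posterior of a gravitational wave\\ with the optimal exponent in the data length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum Monte Carlo integration evaluates the log-likelihood of a gravitational wave signal, a sum over $M$ Fourier modes, with about $M^{1/2}$ queries.
It has been proposed for Bayesian inference on a signal that is already located in the data.
We ask how much of this speedup survives when the arrival time is unknown and can take $N\le M$ values.
Amplitude amplification over the arrival times costs $(MN)^{1/2}$, which for $N=M$ is no better than the fast Fourier transform.
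We generate the quantum state that encodes the posterior with $\tilde O(M^{1/2}N^{1/4})$ queries and gates, given quantum random access memory, a broadband waveform and an at most polylogarithmic signal-to-noise ratio $\rho$.
For a bank of $K$ waveforms and $N=M$, this lowers the cost of quantum matched filtering from $\tilde O(K^{1/2}M)$ to $\tilde O(K^{1/2}M^{3/4})$.
We also prove a lower bound that holds on average over Gaussian noise, for every broadband waveform.
For one waveform, $N=M^{\Omega(1)}$ and $\rho^2=\Omega(\log N)$, the two bounds show that posterior sampling has quantum complexity $M^{1/2}\min\{N,e^{\rho^2/2}\}^{1/4}$, up to a factor $N^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

\begin{table*}[tp]
\caption{The cost of locating a signal among $K$ waveforms and $N$ arrival times, given $M$ Fourier modes already stored in memory.
Polynomial factors in the SNR $\rho$, the flatness parameter $\gamma$ and $\log(KM)$ are omitted.
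The proposed method also generates the posterior state $\ket P$ at this cost.
The last row counts queries and is for $K=1$.}
\label{tbl:sum}
\centering
\begin{tabular}{l|cc}
\hline
Method & General $N$ & $N=M$\\
\hline
Classical FFT & $KM$ & $KM$\\
Grover search with FFT \cite{Gao} & $K^{1/2}M$ & $K^{1/2}M$\\
QMCI with amplitude amplification \cite{MMYKN} & $(KMN)^{1/2}$ & $K^{1/2}M$\\
Proposed method (Theorem \ref{th:post}) & $(KM)^{1/2}N^{1/4}$ & $K^{1/2}M^{3/4}$\\
\hline
Lower bound in Gaussian noise (Theorem \ref{th:lower}) & $M^{1/2}N^{1/4-o(1)}$ & $M^{3/4-o(1)}$\\
\hline
\end{tabular}
\end{table*}

The analysis of gravitational wave (GW) data compares a long noisy record with many candidate signals, and several quantum approaches to it have been studied \cite{Gao,MMYKN,Veske,Pye,GuoHe}.
For parameter estimation, Miyamoto \cite{Miyamoto} proposed a quantum Metropolis--Hastings algorithm in which quantum Monte Carlo integration (QMCI) \cite{Montanaro} supplies the log-likelihood.
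For data with $M$ Fourier modes, the stated complexity grows as $M^{1/2}$ when the spectral gap and the accuracy are fixed.

In \cite{Miyamoto}, the parameter region is a neighborhood of a point found beforehand by matched filtering.
Here we ask what happens to the exponent $1/2$ when the arrival time has a broad prior, with $N$ possible values.
This parameter is special, since the fast Fourier transform (FFT) gives the likelihoods of all arrival times in time $\tilde O(M)$.
The algorithm of \cite{Gao} searches over waveforms and keeps the FFT as a subroutine.
That of \cite{MMYKN} applies amplitude amplification to the arrival time too, at cost $\tilde O((MN)^{1/2})$ for one waveform.
Both are linear in $M$ when $N=M$.
We know of no sublinear algorithm for $N=M$ when the signal-to-noise ratio (SNR) $\rho$ is near the detection threshold $(2\ln N)^{1/2}$.

We show that the correct exponent in this case is $3/4$.
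More generally, the cost grows as the fourth root of $N$, as summarized in Table \ref{tbl:sum}.
Below the threshold, the posterior spreads over many noise peaks, and $N$ is replaced by $e^{\rho^2/2}$ (Theorem \ref{th:main}).

The algorithm transforms amplitudes nonlinearly.
The quantum Fourier transform puts all $N$ filter outputs into the amplitudes of one state, and the posterior is their exponential.
The existing methods \cite{GMF,RR} encode the amplitudes in a diagonal matrix, transform it, and amplify.
In our problem this takes about $N^{1/2}$ rounds of cost $M^{1/2}$.
We instead give each arrival time its own register, whose state depends weakly on its filter output.
A reflection about the product of all $N$ such states still costs only about $M^{1/2}$.
About $N^{1/4}$ reflections prepare this product, and as many again extract the posterior from it.

Several ingredients are borrowed.
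Paying once for a state and then reflecting about it cheaply is the pattern of quantum walk search \cite{Ambainis,MNRS}.
Our reflection uses spectral gap amplification \cite{SB}, our preparation is quantum simulated annealing \cite{WA}, and phases of the form $2\arctan w$ were used for mean estimation in \cite{KO}.
The closest precedent for the exponent is $k$-distinctness.
For constant $k$, it has algorithms with exponent below $3/4$ \cite{Belovs,JZ} and lower bounds with exponent tending to $3/4$ \cite{BKT}.
Those results concern repeated symbols in a worst-case list, and do not cover a peak that barely exceeds Gaussian noise.

Our lower bound combines Markov's inequality, as in \cite{NS}, with perturbations that annihilate polynomials of low degree, as in \cite{BKT}.
The additional difficulty is that the data are queried in frequency, whereas the signal is localized in time.
We handle it by analytic continuation of a purified oracle in the style of \cite{Zhandry}, together with Bourgain's theorem on $\Lambda(p)$ sets \cite{Bourgain}.

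Sec.~\ref{sec:prel} fixes the model and quotes the tools.
Sec.~\ref{sec:alg} presents the transformation of amplitudes, and Sec.~\ref{sec:GW} applies it to the posterior.
Sec.~\ref{sec:lower} proves the lower bound, and Sec.~\ref{sec:sum} concludes.

\section{Preliminary}\label{sec:prel}

\subsection{Notation}

We write $[n]_0:=\{0,\ldots,n-1\}$.
The symbol $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\langle u,v\rangle:=\sum_k\bar u_kv_k$.
For a distribution $P$, we put $\ket P:=\sum_x\sqrt{P(x)}\ket x$.
The notation $\tilde O$ hides powers of logarithms of the size parameters and the inverse errors.
As in \cite{Miyamoto}, rounding errors in arithmetic circuits are neglected.

\subsection{The arrival-time posterior}

Let $K$ and $2\le N\le M$ be powers of two.
We are given $K$ whitened waveforms $h_m\in\mathbb C^M$, $m\in[K]_0$, with
\begin{equation}
\|h_m\|=1,\qquad |h_{m,k}|\le\gamma/\sqrt M .
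\end{equation}
The parameter $\gamma\ge1$ is the analogue of that in \cite{MMYKN,Miyamoto}.
We call the waveforms broadband if $\gamma$ is at most polylogarithmic in $M$.
For $x=(m,\tau)\in\Omega:=[K]_0\times[N]_0$, the waveform arriving at time $\tau$ is
\begin{equation}
h^{x}_k:=h_{m,k}\,e^{-2\pi ik\tau/M}.
\end{equation}

The \emph{Gaussian model} for the data is
\begin{equation}
s=\rho\,h^{x_*}+n\in\mathbb C^M. \label{eq:model}
\end{equation}
Here $\rho>0$ is known, $x_*$ is uniform on $\Omega$, and the real and imaginary parts of the $n_k$ are independent standard normal variables.
The matched filter output and the posterior are
\begin{equation}
z_x:=\operatorname{Re}\langle h^x,s\rangle,\qquad
P(x):=\frac{e^{\rho z_x}}{\sum_{y\in\Omega}e^{\rho z_y}} .
\end{equation}
Up to normalization conventions, this is the GW posterior of \cite{Miyamoto}.
When $K=1$, we write $\tau$ for $x$.

\begin{assumption}\label{ass:oracle}
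A query is a controlled use of $O_s:\ket k\ket0\mapsto\ket k\ket{s_k}$ or of its inverse.
The numbers $h_{m,k}$ are computable by circuits of polylogarithmic size.
The gate set consists of two-qubit gates and the random access gate of \cite{Ambainis}, which swaps a work qubit with the memory qubit selected by an address register.
The memory starts in the all-zero state.
\end{assumption}

The oracle $O_s$ can be the quantum random access memory \cite{GLM} assumed in \cite{Miyamoto}.
The random access gate is an additional assumption, which matters for our gate counts but not for our query counts.

\subsection{Quantum singular value transformation}

A unitary $U$ and projectors $\Pi,\tilde\Pi$ \emph{encode} the operator $A=\tilde\Pi U\Pi$, whose domain is the range of $\Pi$.
A \emph{round} is a controlled use of $U$ or $U^\dagger$ and of the reflections about $\Pi$ and $\tilde\Pi$.

\begin{theorem}[Theorems 26, 30 and 31 in the arXiv version of \cite{GSLW}]\label{th:svt}
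Let $\Gamma\ge1$ and $\eta\in(0,1)$.
Each of the following takes $O(\Gamma\log(2\Gamma/\eta))$ rounds and $O(1)$ additional qubits.
\begin{itemize}
\item[(a)] If every nonzero singular value of $A$ is at least $1/\Gamma$, we can apply the controlled reflection about $\ker A$ with error $\eta$.
\item[(b)] If $A=a\ket u\bra v$ with unit vectors $u,v$ and $a\ge1/\Gamma$, we can map $\ket v$ to $\ket u$ with error $\eta$.
\item[(c)] We can encode an operator $A'$ with $\|(A'-\Gamma A)v\|\le\eta\|v\|$ for every $v$ in the span of the right singular vectors of $A$ with singular value at most $1/(2\Gamma)$.
\end{itemize}
\end{theorem}

For $\Gamma<1$, part (c) needs only one round and a rotation of an additional qubit.
We also use amplitude estimation \cite{BHMT}.
If $\Pi$ projects on the initial state, it estimates $\|A\|$ within $\epsilon$, with failure probability $\delta$, in $O(\epsilon^{-1}\log(2/\delta))$ rounds.

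\subsection{Results from analysis}

\begin{theorem}[Theorem 1 in \cite{Bourgain}]\label{th:bourgain}
For each $p>2$ there is a constant $C_p$ with the following property.
Let $\varphi_\tau$, $\tau\in[N]_0$, be orthogonal functions on a probability space with $|\varphi_\tau|\le1$.
Then there is $\Lambda\subset[N]_0$ with $|\Lambda|\ge N^{2/p}$ such that, for all coefficients $b_\tau$,
\begin{equation}
\Big\|\sum_{\tau\in\Lambda}b_\tau\varphi_\tau\Big\|_{L^p}\le C_p\|b\|. \label{eq:lambdap}
\end{equation}
\end{theorem}

We need two classical facts as well \cite{DL}.
By the Markov brothers' inequality, a polynomial of degree $J$ bounded by $H$ on $[0,1]$ has derivative at most $2J^2H$ there.
By the Jackson--Favard inequality, a $2\pi$-periodic function $F$ of class $C^r$ is within $2d^{-r}\sup|F^{(r)}|$ of a trigonometric polynomial of degree $d$.

\section{Proposed algorithm}\label{sec:alg}

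This section concerns an arbitrary real vector given through amplitudes.

\begin{assumption}\label{ass:V}
For an unknown $w\in\mathbb R^N$ and a known $\alpha\ge\sqrt N$, we have controlled access to a unitary $V$ and its inverse, where
\begin{equation}
(\bra0\otimes I)V\ket0\ket0=\frac1\alpha\sum_{\tau\in[N]_0}w_\tau\ket\tau .
\end{equation}
The first register has polylogarithmically many qubits.
\end{assumption}

For real $u$, put
\begin{equation}
\zeta(u):=\frac{1+iu}{1-iu}=e^{2i\arctan u}.
\end{equation}
We call $f:\mathbb R\to\mathbb C$ \emph{admissible of degree $d$} if $|f|\le1$ and $f(u)=\sum_{j=-d}^{d}c_j\zeta(u)^j$.
Parseval's identity then gives $\|c\|\le1$.
Our goal is to replace each amplitude $w_\tau$ by $f(w_\tau)$.

\subsection{A product state with a cheap reflection}

Put $D:=2d+1$.
By enlarging $d$, we may assume that $d\ge1$ and that $D+1$ is a power of two.
The memory consists of $N$ sites.
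Each has basis states $\ket{-d},\ldots,\ket d$ and $\ket\varnothing$, the last being the all-zero string.
An operator $X$ acting on site $\tau$ is written $X^{(\tau)}$.
For $\theta\in[0,1/2]$, define
\begin{align}
\ket{\phi_\theta(u)}&:=\cos\theta\ket\varnothing+\frac{\sin\theta}{\sqrt D}\sum_{j=-d}^d\zeta(u)^j\ket j,\\
\ket{\Psi_\theta}&:=\bigotimes_{\tau\in[N]_0}\ket{\phi_\theta(w_\tau)} .
\end{align}
These are unit vectors, and $\ket{\Psi_0}$ is the initial state of the memory.

\begin{lemma}\label{lem:refl}
The controlled reflection about $\ket{\Psi_\theta}$ can be implemented with error $\eta$ by $\tilde O(\alpha d)$ calls to $V^{\pm1}$ and $\tilde O(\alpha\operatorname{poly}(d))$ gates.
\end{lemma}

\begin{proof}
Define an operator $C(u)$ on one site by $(Cv)_\varnothing:=0$ and
\begin{align}
(Cv)_{-d}&:=v_0-D^{-1/2}\tan\theta\;v_\varnothing,\\
(Cv)_j&:=(1-iu)v_j-(1+iu)v_{j-1}
\end{align}
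for $-d<j\le d$.
Its kernel is spanned by $\ket{\phi_\theta(u)}$.

Given $b$ with $b_\varnothing=0$, we solve $Cv=b$ by setting $v_\varnothing=0$ and $v_0=b_{-d}$, and then moving outward from $j=0$.
Since $|1+iu|=|1-iu|\ge1$, every $|v_j|$ is at most $\sum_l|b_l|\le\sqrt D\|b\|$.
Thus $\|v\|\le D\|b\|$, and the nonzero singular values of $C(u)$ are at least $1/D$.

Now consider the stacked operator
\begin{equation}
\mathcal C:=\sum_\tau\ket\tau\otimes C(w_\tau)^{(\tau)} .
\end{equation}
The terms of $\mathcal C^\dagger\mathcal C=\sum_\tau[C(w_\tau)^\dagger C(w_\tau)]^{(\tau)}$ act on different sites.
Hence $\ker\mathcal C$ is spanned by $\ket{\Psi_\theta}$, and the nonzero singular values of $\mathcal C$ are also at least $1/D$.

The operator $C(u)$ is affine in $u$.
Namely, $C(u)=A+uB$ for known matrices with $\|A\|\le4$ and $\|B\|\le2$, so that
\begin{equation}
\mathcal C=\sum_\tau\ket\tau\otimes A^{(\tau)}+\sum_\tau w_\tau\ket\tau\otimes B^{(\tau)} .
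\end{equation}
To encode the second sum divided by $2\alpha$, apply $V$ once, and then apply a unitary dilation of $B/2$ to the site addressed by $\tau$.
To encode the first sum divided by $4\sqrt N$, use Hadamard gates in place of $V$ and $A/4$ in place of $B/2$.
A linear combination of the two circuits encodes $\mathcal C/(4\sqrt N+2\alpha)$ with one call to $V$ and $\tilde O(\operatorname{poly}(d))$ gates.
Theorem \ref{th:svt}(a) with $\Gamma=6\alpha D$ completes the proof.
\end{proof}

\subsection{Nonlinear transformation of amplitudes}

\begin{theorem}\label{th:nonlin}
Under Assumption \ref{ass:V}, let $f$ be admissible of degree $d$, let $S\in[1,N]$, and let $\eta\in(0,1)$.
There is a circuit $V_f$, depending on $w$ only through $V$, such that
\begin{equation}
\Big\|(\bra0\otimes I)V_f\ket0\ket0-\frac1{4\sqrt S}\sum_\tau f(w_\tau)\ket\tau\Big\|\le\eta \label{eq:Vf}
\end{equation}
whenever $\sum_\tau|f(w_\tau)|^2\le S$.
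It makes
\begin{equation}
\tilde O\big(\alpha d^{3/2}(N/S)^{1/4}\big)
\end{equation}
calls to $V^{\pm1}$ and uses $\tilde O(\alpha(N/S)^{1/4}\operatorname{poly}(d))$ gates.
\end{theorem}

\begin{proof}
Set $\theta:=\frac12(NS)^{-1/4}$ and $\ket\Psi:=\ket{\Psi_\theta}$.
We describe the circuit in three steps and collect the errors at the end.

(i) \emph{Annealing.}
Let $l:=\lceil\theta\sqrt N\rceil$ and $\theta_j:=j\theta/l$.
Then
\begin{equation}
\braket{\Psi_{\theta_{j+1}}|\Psi_{\theta_j}}=\cos^N\frac\theta l\ge1-\frac{N\theta^2}{2l^2}\ge\frac12 .
\end{equation}
Apply Theorem \ref{th:svt}(b) with $U=I$ and the projectors on two consecutive states.
Doing this $l$ times maps $\ket{\Psi_0}$ to $\ket\Psi$, with the correct phase, using $\tilde O((N/S)^{1/4})$ reflections.

(ii) \emph{Readout.}
Let $E:=\sum_jc_j\ket\varnothing\bra j$.
Then $\|E\|\le1$ and
\begin{equation}
E\ket{\phi_\theta(u)}=D^{-1/2}\sin\theta\;f(u)\ket\varnothing .
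\end{equation}
For $\mathcal E:=\sum_\tau\ket\tau\otimes E^{(\tau)}$, it follows that
\begin{equation}
(I\otimes\bra\Psi)\,\mathcal E\ket\Psi=\frac{\sin\theta\cos\theta}{\sqrt D}\sum_\tau f(w_\tau)\ket\tau . \label{eq:read}
\end{equation}

As in Lemma \ref{lem:refl}, we can encode $\mathcal E/\sqrt N$ without calling $V$.
On $\ket\Psi$, this normalization can be improved.
Measuring $\mathcal E^\dagger\mathcal E=\sum_\tau(E^\dagger E)^{(\tau)}$ in the product state $\ket\Psi$ gives a sum $X$ of independent $[0,1]$-valued variables with $\mathbb E X\le\theta^2S\le1$.
Hence $\mathbb Ee^X\le e^{e-1}$.
The component of $\ket\Psi$ on singular values of $\mathcal E$ above $\lambda$ therefore has norm at most $e^{1-\lambda^2/2}$.

Apply Theorem \ref{th:svt}(c) to $\mathcal E/\sqrt N$, with $\Gamma_1:=\sqrt N/(2\lambda)$ and error $\eta'$.
This encodes an operator $\mathcal E'$ with
\begin{equation}
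\Big\|\Big(\mathcal E'-\frac{\mathcal E}{2\lambda}\Big)\ket\Psi\Big\|\le\eta'+(1+\Gamma_1)e^{1-\lambda^2/2}\le2\eta' \label{eq:readerr}
\end{equation}
for some $\lambda=O(\sqrt{\log(N/\eta')})$.
The encoding takes $\tilde O(\sqrt N\operatorname{poly}(d))$ gates and no calls to $V$.

(iii) \emph{Amplification.}
Multiply both projectors of this encoding by $\ket\Psi\bra\Psi$.
The encoded operator now has a one-dimensional domain.
Up to the error \eqref{eq:readerr}, its output is $\ket\Psi$ tensored with the vector \eqref{eq:read} divided by $2\lambda$.
Put
\begin{equation}
\Gamma_2:=\frac{\lambda\sqrt D}{2\sqrt S\sin\theta\cos\theta}=\tilde O\big(d^{1/2}(N/S)^{1/4}\big).
\end{equation}
The singular value times $\Gamma_2$ is at most $1/4+2\Gamma_2\eta'$, which is below $1/2$ for small $\eta'$.
So Theorem \ref{th:svt}(c) applies and yields the vector in Eq.~\eqref{eq:Vf}, tensored with $\ket\Psi$.
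It uses $\tilde O(\Gamma_2)$ readouts and reflections about $\ket\Psi$.
Finally, we run step (i) backward.

Altogether there are $\tilde O(d^{1/2}(N/S)^{1/4})$ reflections and readouts, and Lemma \ref{lem:refl} gives the stated costs.
The error \eqref{eq:readerr} is multiplied by $\Gamma_2$, and the errors of the unitary subroutines add.
It thus suffices to make all internal errors inverse polynomial in $N$, $d$ and $1/\eta$, which costs only logarithmic factors.
\end{proof}

The first register in Eq.~\eqref{eq:Vf} includes the memory.
The reflection about its zero state is provided by Lemma \ref{lem:refl} with $\theta=0$, so $V_f$ can itself be used in amplitude amplification and estimation at the stated cost.

\section{Application: arrival time in gravitational wave experiments}\label{sec:GW}

\subsection{Generating the posterior state}

We need a bounded version of $e^{u/2}$.
For $\beta\ge1$, put
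\begin{equation}
g(u):=(1+e^{-\beta u})^{-\frac1{2\beta}}=e^{u/2}(1+e^{\beta u})^{-\frac1{2\beta}} .
\end{equation}
Then $0\le g(u)\le e^{u/2}$ for all $u$.
For $u\le-1$,
\begin{equation}
g(u)^2\ge e^u/2,\qquad g(u)\ge(1-e^{-\beta})e^{u/2}. \label{eq:g}
\end{equation}
The next lemma is proved in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:approx}
For $a>0$, $b\in\mathbb R$ and $\eta\in(0,1)$, there is an admissible $f$ of degree $O((1+\beta a)\log(2/\eta))$ such that $|f(u)-g(au-b)|\le\eta$ on $[-1,1]$.
\end{lemma}

The following theorem makes no statistical assumption on the data.

\begin{theorem}\label{th:post}
Under Assumption \ref{ass:oracle}, let $\epsilon,\delta\in(0,1)$, $Z\ge1$ and $S\in[1,N]$ be given.
Suppose that $|s_k|\le Z$ and $|z_x|\le Z$ for all $k$ and $x$, and that
\begin{equation}
P\big(\{x:P(x)>1/S\}\big)\le\epsilon^2/16 . \label{eq:spread}
\end{equation}
Then, with probability at least $1-\delta$, Algorithm \ref{alg:post} finds a circuit that generates $\ket P\ket0$ with error at most $\epsilon$.
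Both the algorithm and the circuit use at most
\begin{equation}
\sqrt{KM}\,\Big(\frac NS\Big)^{1/4}\operatorname{poly}\Big(\gamma,\rho,Z,\log\frac{KM}{\epsilon\delta}\Big) \label{eq:cost}
\end{equation}
queries and gates.
\end{theorem}

Condition \eqref{eq:spread} always holds for $S=1$.
In the Gaussian model, a union bound shows that
\begin{equation}
Z=\rho+\sqrt{2\ln(2KM/\delta)} \label{eq:Z}
\end{equation}
is valid with probability at least $1-\delta$.
These choices give the entry in Table \ref{tbl:sum}.

\begin{proof}
We first construct $V$ for a fixed waveform $m$, with $w_\tau:=z_{(m,\tau)}/Z\in[-1,1]$.
Start from the uniform superposition of $k$.
With two queries, rotate a flag qubit so that its zero amplitude is $\sqrt M\,\bar h_{m,k}s_k/(\gamma Z)$, which has modulus at most one.
After the quantum Fourier transform, the amplitude of $\tau$ with flag zero is
\begin{equation}
\frac{\langle h^{(m,\tau)},s\rangle}{\gamma Z\sqrt M}.
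\end{equation}
The equal linear combination of this circuit and its complex conjugate takes the real part.
Regarding the leading $\log_2(M/N)$ bits of $\tau$ as ancillas restricts $\tau$ to $[N]_0$.
Thus Assumption \ref{ass:V} holds with $\alpha=\gamma\sqrt M$, and $V$ uses $O(1)$ queries and $\tilde O(1)$ gates.

Set $\beta:=\ln(8/\epsilon)$.
For $b\in\mathbb R$, define
\begin{equation}
Y_b:=\sum_xe^{\rho z_x-b},\qquad W_b:=\sum_xg(\rho z_x-b)^2\le Y_b .
\end{equation}
Take $f$ from Lemma \ref{lem:approx} with $a=\rho Z$ and with $\eta$ a sufficiently small inverse polynomial in $KM/\epsilon$.
Let $U_b$ prepare the uniform superposition of $m$ and then run $V_f$, with $V$ controlled by $m$.
If $Y_b\le S/e$, the promise of Theorem \ref{th:nonlin} holds for every $m$.
In that case $U_b$ encodes the vector
\begin{equation}
\frac1{4\sqrt{KS}}\sum_xg(\rho z_x-b)\ket x \label{eq:Ub}
\end{equation}
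to any desired inverse polynomial accuracy.
Amplitude estimation then gives $W_b/S$ within $0.01$ from $\tilde O(\sqrt K)$ calls to $U_b$.

\begin{algorithm}[H]
\caption{Generating the posterior state}\label{alg:post}
\begin{algorithmic}[1]
\STATE Set $b=\rho Z+\ln(KN)+1$.
\WHILE{$b\ge-\rho Z$}
\STATE Estimate $W_b/S$ within $0.01$.
\IF{the estimate is at least $0.02$}
\STATE Output the circuit obtained from $U_b$ by Theorem \ref{th:svt}(b) with $\Gamma=80\sqrt K$, and stop.
\ENDIF
\STATE Decrease $b$ by one.
\ENDWHILE
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

There are at most $2\rho Z+\ln(KN)+2$ iterations.
Divide the failure probability $\delta$ among them, and suppose that all the estimates succeed.
We claim that $Y_b\le S/e$ for every $b$ reached.
This is true initially.

Let $\Omega':=\{x:P(x)\le1/S\}$.
If $Y_b\le S/e$, then $e^{\rho z_x-b}=Y_bP(x)\le1/e$ on $\Omega'$.
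Eqs.~\eqref{eq:g} and \eqref{eq:spread} then give $W_b\ge Y_b/4$.
If the algorithm continues, we have $W_b<0.03S$, and so
\begin{equation}
Y_{b-1}=eY_b<0.12\,eS<S/e .
\end{equation}
This proves the claim.
Since $Y_b\ge KNe^{-\rho Z-b}$, the claim also shows that failure is not reported.

When the algorithm stops, $W_b\ge0.01S$.
The vector \eqref{eq:Ub} then has norm at least $1/(40\sqrt K)$, so line 5 normalizes it.
By Eqs.~\eqref{eq:g} and \eqref{eq:spread},
\begin{equation}
\Big\|Y_b^{-1/2}\sum_xg(\rho z_x-b)\ket x-\ket P\Big\|\le e^{-\beta}+\frac\epsilon4=\frac{3\epsilon}8 .
\end{equation}
Normalization at most doubles this distance, which leaves $\epsilon/4$ for the implementation errors.
The cost \eqref{eq:cost} follows from Theorem \ref{th:nonlin} with $d=\tilde O(1+\rho Z)$.
\end{proof}

\subsection{The spread of the posterior in Gaussian noise}

For a weak signal we can take $S$ much larger than one.
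Let $K=1$, and define
\begin{equation}
\chi:=\min\{N,e^{\rho^2/2}\}.
\end{equation}
This is roughly the ratio of the posterior to the prior at the true arrival time $\tau_*$.

\begin{lemma}\label{lem:spread}
In the Gaussian model with $K=1$, the following hold.
\begin{itemize}
\item[(a)] For $\eta\in(0,1)$, we have $\Pr[NP(\tau_*)>\chi_\eta]\le\eta$, where
\begin{equation}
\chi_\eta:=\frac2\eta\exp\Big(\frac{\rho^2}2+\rho\sqrt{2\ln(2/\eta)}\Big).
\end{equation}
\item[(b)] With probability at least $1/4$,
\begin{equation}
NP(\tau_*)\ge\chi':=\frac{\chi}{22+8\gamma^2\rho^4}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal L_\tau:=e^{\rho z_\tau-\rho^2/2}$, the likelihood ratio of arrival time $\tau$ against pure noise.
Let $\bar{\mathcal L}$ be its average over $\tau$, so that $NP(\tau)=\mathcal L_\tau/\bar{\mathcal L}$.
The variable $\ln\mathcal L_{\tau_*}$ is normal with mean $\rho^2/2$ and variance $\rho^2$.
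Since $\bar{\mathcal L}$ is the density of $s$ with respect to pure noise, $\Pr[\bar{\mathcal L}<\eta/2]\le\eta/2$.
This and the Gaussian tail bound prove (a).

For (b), fix $\tau_*$ and put $c_\tau:=\operatorname{Re}\langle h^\tau,h^{\tau_*}\rangle$.
Parseval's identity gives $\sum_\tau c_\tau^2\le M\sum_k|h_{0,k}|^4\le\gamma^2$.
Hence $\mathcal B:=\{\tau:\rho^2c_\tau>1\}$ has at most $\gamma^2\rho^4$ elements.
We have $\mathbb E\mathcal L_\tau=e^{\rho^2c_\tau}\le e$ outside $\mathcal B$, and $\mathbb E[\mathcal L_\tau/\mathcal L_{\tau_*}]=1$ for every $\tau$.
Therefore each of the inequalities
\begin{equation}
\frac1N\sum_{\tau\notin\mathcal B}\mathcal L_\tau\le8e,\qquad
\sum_{\tau\in\mathcal B}\frac{\mathcal L_\tau}{\mathcal L_{\tau_*}}\le8\gamma^2\rho^4
\end{equation}
fails with probability at most $1/8$.
Also, $\mathcal L_{\tau_*}\ge e^{\rho^2/2}$ with probability $1/2$.
When all three hold,
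$\bar{\mathcal L}/\mathcal L_{\tau_*}\le8e^{1-\rho^2/2}+8\gamma^2\rho^4/N\le1/\chi'$.
\end{proof}

\subsection{Finding the credible interval}

The endpoints of an equal-tailed credible interval are quantiles.
Call $t$ an $\epsilon$-approximate $u$-quantile if
\begin{equation}
P(\tau<t)\le u+\epsilon,\qquad P(\tau\le t)\ge u-\epsilon .
\end{equation}
We find one by binary search, as in \cite{Miyamoto}.
Amplitude estimation evaluates the distribution function within $\epsilon$ from $\tilde O(1/\epsilon)$ preparations of $\ket P$.
The search ends at a $t$ whose estimate is at least $u$, while that of $t-1$ is below $u$.
This $t$ is an $\epsilon$-approximate $u$-quantile.
The total cost is Eq.~\eqref{eq:cost} multiplied by $\tilde O(1/\epsilon)$.

\section{Lower bound and comparison}\label{sec:lower}

\subsection{The probability of finding the arrival time}

In this section $K=1$.
We allow a query to be any operator $\sum_k\ket k\bra k\otimes O_k(s_k)$, where each $O_k$ is a measurable unitary-valued function that may change from query to query.
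This includes $O_s$ at any precision, and also the oracle for the terms of the log-likelihood in \cite{Miyamoto}.

\begin{theorem}\label{th:lower}
For every $\xi\in(0,1)$ there are constants $C$ and $r$, depending only on $\xi$, with the following property.
For any waveform in the Gaussian model, the output $\hat\tau\in[N]_0$ of any $T$-query quantum algorithm satisfies
\begin{equation}
\Pr[\hat\tau=\tau_*]\le\frac{C(1+\gamma\rho)^r}{N^{1-\xi}}\Big(1+\frac{T^2}M\Big)^2 .
\end{equation}
\end{theorem}

For the proof we regard each data point as an element of $\mathbb R^2$, so that $s\in(\mathbb R^2)^M$.
The following lemma, proved in Appendix \ref{app:growth}, concerns the complexification of this real space.

\begin{lemma}\label{lem:growth}
Let $n''$ have independent real coordinates with law $\mathcal N(0,1/2)$.
Let $q(v)$ be the probability that a $T$-query algorithm gives a specified output on the data $v+n''$.
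Then $q$ extends to an entire function.
For all $v,y\in(\mathbb R^2)^M$ and $\eta\in(0,1]$,
\begin{equation}
|q(v+iy)|\le\exp\Big(24T\eta+\sum_{k:\,|y_k|>\eta}|y_k|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) \emph{Reduction to a flat waveform.}
Let $\tilde s$ follow the model with $h_{0,k}=M^{-1/2}$ and SNR $\gamma\rho$.
For a general waveform $h_0$, put $\lambda_k:=\sqrt Mh_{0,k}/\gamma$, so that $|\lambda_k|\le1$.
With independent noise $\tilde n$, the data
\begin{equation}
s_k:=\lambda_k\tilde s_k+\sqrt{1-|\lambda_k|^2}\;\tilde n_k
\end{equation}
follow the model for $h_0$ and $\rho$.
Once $\tilde n$ is fixed, a query to $s$ is a query to $\tilde s$.
We may therefore assume that $h_{0,k}=M^{-1/2}$ and $\gamma=1$.
The vectors $h^\tau$, now defined for all $\tau\in\mathbb Z/M\mathbb Z$, are orthonormal.

(ii) \emph{Parameters.}
Let $p:=2/(1-\xi/2)$, and let $r$ be the least even integer with $r\ge32/\xi^2$.
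Let $\mu_0:=\mathcal N(0,1/2)$ and $B_r:=2\int a^r\,d\mu_0(a)$.
Put
\begin{equation}
R:=(e^2B_rN^2)^{1/r},\qquad \Xi:=(C_pR)^{p/(p-2)} .
\end{equation}
Since $p/(p-2)=2/\xi$, we have $\Xi=O(N^{\xi/8})$.
Implied constants in this proof depend only on $\xi$.

Apply Theorem \ref{th:bourgain} to the functions $k\mapsto e^{-2\pi ik\tau/M}$, $\tau\in[N]_0$, with $k$ uniform.
After discarding elements, we obtain $\Lambda_0\subset[N]_0$ of size $\lceil N^{1-\xi/2}\rceil$ that satisfies Eq.~\eqref{eq:lambdap}.
Let $\Lambda$ be any translate of $\Lambda_0$ modulo $M$.
It satisfies Eq.~\eqref{eq:lambdap} too.
We may assume that
\begin{equation}
\Xi^2|\Lambda|\le M, \label{eq:small}
\end{equation}
because this holds for large $N$, and the constant $C$ covers the other values of $N$.
Set
\begin{equation}
J:=\big\lceil(24\,\Xi T)^2/M\big\rceil+2 .
\end{equation}

(iii) \emph{Matching moments.}
Let $\mu_*:=\mathcal N(\rho,1/2)$.
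Let $p_0,\ldots,p_r$ be the orthonormal polynomials for $\mu_0$ restricted to $[-1,1]$, and put $p_*:=\sum_j(\int p_j\,d\mu_*)\,p_j$.
Every polynomial $F$ of degree at most $r$ satisfies
\begin{equation}
\int_{-1}^1Fp_*\,d\mu_0=\int F\,d\mu_* .
\end{equation}
There is $\kappa\in(0,1]$ with $1/\kappa=O((1+\rho)^r)$ such that $|p_*|\le1/\kappa$ on $[-1,1]$.
The signed measure
\begin{equation}
\nu:=\kappa\big(\mu_*-p_*\mathbf 1_{[-1,1]}\,\mu_0\big)
\end{equation}
annihilates polynomials of degree at most $r$.
For $t\in[0,1]$, $\mu_t:=\mu_0+t\nu$ is a probability measure with $\mu_t\ge t\kappa\mu_*$.
Also, $\int a^r\,d|\nu|\le\int a^r\,d(\mu_0+\mu_1)=B_r$.
Taylor's theorem therefore gives, for smooth bounded $F$,
\begin{equation}
\Big|\int F\,d\nu\Big|\le\frac{B_r}{r!}\sup_{\mathbb R}|F^{(r)}| . \label{eq:taylor}
\end{equation}

(iv) \emph{A bounded polynomial.}
Write the noise as $n=n'+n''$, with independent parts of variance $1/2$ in each real coordinate.
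Decompose $n'=\sum_{\sigma\in\Lambda}a_\sigma h^\sigma+n_\perp$ orthogonally.
The $a_\sigma$ have law $\mu_0$, and they are independent of each other and of $n_\perp$.
Let $q_\tau(v)$ be the probability of the output $\tau$ on the data $v+n''$, and put
\begin{equation}
Q_\tau(a):=\mathbb E_{n_\perp}\,q_\tau\Big(\sum_{\sigma\in\Lambda}a_\sigma h^\sigma+n_\perp\Big).
\end{equation}
Define the polynomial $G(t)=\sum_jG_jt^j$ by
\begin{equation}
G(t):=\sum_{\tau\in\Lambda}\int Q_\tau(a)\,d\mu_*(a_\tau)\prod_{\sigma\in\Lambda\setminus\{\tau\}}d\mu_t(a_\sigma).
\end{equation}
Then $G_0=\sum_{\tau\in\Lambda}\pi_\tau$, where $\pi_\tau$ is the probability of the output $\tau$ on the data $\rho h^\tau+n$.
Since $\mu_t\ge t\kappa\mu_*$ and $\sum_\tau Q_\tau\le1$,
\begin{equation}
0\le tG(t)\le1/\kappa\qquad(0\le t\le1). \label{eq:Gbound}
\end{equation}

(v) \emph{The coefficients of high order are small.}
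Let $I\subset\Lambda$ have size $j\ge J$.
Consider $y=\sum_{\sigma\in I}b_\sigma h^\sigma$ with $b_\sigma\in[-R,R]$.
Put $\eta:=\Xi\sqrt{j/M}$, which is at most one by Eq.~\eqref{eq:small}.
By Eq.~\eqref{eq:lambdap},
\begin{align}
\sum_{k:\,|y_k|>\eta}|y_k|^2&\le\eta^{2-p}\sum_k|y_k|^p\nonumber\\
&\le\eta^{2-p}M^{1-p/2}(C_pR)^pj^{p/2}=j .
\end{align}
The choice of $J$ gives $24T\eta\le j$.
By Lemma \ref{lem:growth}, $|Q_\tau|\le e^{2j}$ whenever the coordinates in $I$ have imaginary parts in $[-R,R]$ and the others are real.
Cauchy's estimate on a polydisc of radius $R$ now yields
\begin{equation}
\sup_{a\in\mathbb R^\Lambda}\Big|\Big(\prod_{\sigma\in I}\partial_\sigma^r\Big)Q_\tau(a)\Big|\le\Big(\frac{e^2\,r!}{R^r}\Big)^j .
\end{equation}

We apply Eq.~\eqref{eq:taylor} successively to the coordinates in $I$.
Differentiation under the integrals is valid because Gaussian smoothing makes all derivatives of $Q_\tau$ bounded.
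For all real values of the remaining coordinates, we get
\begin{equation}
\Big|\int Q_\tau\prod_{\sigma\in I}d\nu(a_\sigma)\Big|\le\Big(\frac{e^2B_r}{R^r}\Big)^j=N^{-2j}.
\end{equation}
The coefficient $G_j$ is a sum of at most $N^{j+1}$ averages of such integrals.
Hence $\sum_{j\ge J}|G_j|\le\sum_{j\ge2}N^{1-j}\le1$.

(vi) \emph{Conclusion.}
By step (v) and Eq.~\eqref{eq:Gbound}, the polynomial $t\sum_{j<J}G_jt^j$ is bounded by $2/\kappa$ on $[0,1]$.
It has degree at most $J$, and its derivative at zero is $G_0$.
The Markov brothers' inequality gives
\begin{equation}
\sum_{\tau\in\Lambda}\pi_\tau\le4J^2/\kappa .
\end{equation}
Sum this over $\Lambda=\Lambda_0+u$ for the integers $u$ with $|u|<N$.
Every $\tau\in[N]_0$ is counted at least $|\Lambda_0|$ times, so
\begin{equation}
\Pr[\hat\tau=\tau_*]=\frac1N\sum_{\tau\in[N]_0}\pi_\tau\le\frac{8J^2}{\kappa|\Lambda_0|}.
\end{equation}
Since $J^2=O(N^{\xi/2}(1+T^2/M)^2)$, the theorem follows.
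\end{proof}

\subsection{The complexity of posterior sampling}

We say that an algorithm \emph{samples the posterior} if the total variation distance between its output distribution and $P$ is at most $1/8$, on average over the data.

\begin{theorem}\label{th:main}
Fix $c>0$.
Consider any sequence of Gaussian models with $K=1$, $M\to\infty$, $M^c\le N\le M$, $\rho^2\ge c\ln N$ and $\gamma\rho=N^{o(1)}$.
The least number of quantum queries needed to sample the posterior is
\begin{equation}
M^{1/2}\min\{N,e^{\rho^2/2}\}^{1/4}\,N^{\pm o(1)} .
\end{equation}
The upper bound also holds for the number of gates under Assumption \ref{ass:oracle}.
\end{theorem}

\begin{proof}
For the upper bound, take $\epsilon=\delta=1/32$, $\eta=\epsilon^2\delta/16$ and $S=\max\{1,N/\chi_\eta\}$, with $Z$ as in Eq.~\eqref{eq:Z}.
Given the data, $\tau_*$ has law $P$.
The expectation of the left side of Eq.~\eqref{eq:spread} is thus $\Pr[P(\tau_*)>1/S]$, which is at most $\eta$ by Lemma \ref{lem:spread}(a).
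So Eq.~\eqref{eq:spread} fails with probability at most $\delta$.
Measuring the state from Theorem \ref{th:post} has average error at most $\epsilon+3\delta=1/8$.
The cost is as claimed, since
\begin{equation}
N/S=\min\{N,\chi_\eta\}\le\chi\,e^{O(\sqrt{\ln N})}.
\end{equation}

Conversely, let $\hat\tau$ be the output of an algorithm that samples the posterior.
By Lemma \ref{lem:spread}(b), $NP(\hat\tau)\ge\chi'$ with probability at least $1/4-1/8$.
Since $\hat\tau$ and $\tau_*$ are independent given the data,
\begin{equation}
\Pr[\hat\tau=\tau_*]=\mathbb E\,P(\hat\tau)\ge\frac{\chi'}{8N}=\chi N^{-1-o(1)} . \label{eq:need}
\end{equation}
Theorem \ref{th:lower} gives $(1+T^2/M)^2\ge\chi N^{-\xi-o(1)}$ for every fixed $\xi>0$.
As $\chi=N^{\Omega(1)}$, this implies $T\ge M^{1/2}\chi^{1/4}N^{-o(1)}$.
\end{proof}

Credible intervals are no easier in general.
For a flat waveform with $\rho^2\ge(2+c)\ln N$, the sum $\sum_{\tau\ne\tau_*}\mathcal L_\tau$ has mean $N-1$, whereas $\mathcal L_{\tau_*}/N\to\infty$ in probability.
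Thus $P(\tau_*)\to1$ in probability.
For fixed $\epsilon<\min\{u,1-u\}$, an $\epsilon$-approximate $u$-quantile then equals $\tau_*$ with probability tending to one.
If $\rho=N^{o(1)}$, finding it needs $M^{1/2}N^{1/4-o(1)}$ queries by Theorem \ref{th:lower}.

\subsection{Comparison with classical algorithms}

Consider an adaptive classical algorithm that reads $T$ data points, and put $H:=T\gamma^2\rho^2/M$.
Let $a\ge1$.
Condition on the queries one at a time.
This shows that, under pure noise, the likelihood ratio of the transcript for any arrival time has $a$th moment at most $e^{a(a-1)H/2}$.
H\"older's inequality and concavity give
\begin{equation}
\Pr[\hat\tau=\tau_*]\le N^{-1+1/a}e^{aH/2}.
\end{equation}
For $a=\ln N$, the right side is $eN^{-1+H/2}$.
In the setting of Theorem \ref{th:main}, Eq.~\eqref{eq:need} therefore forces $T=\Omega(M/\gamma^2\rho^2)=M^{1-o(1)}$.
The quantum advantage in queries is thus polynomial over every classical algorithm, throughout this range of parameters.

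\section{Summary}\label{sec:sum}

We have determined how the quantum cost of GW inference depends on the length of the data when the arrival time is unknown.
For one broadband waveform in Gaussian noise, the cost is $M^{1/2}$ times the fourth root of the ratio of the posterior to the prior, up to $N^{o(1)}$.
A detectable signal anywhere in the record, with $\rho=M^{o(1)}$, therefore costs $M^{3/4\pm o(1)}$.
This improves on the linear cost of earlier quantum matched filters.
It also shows that the scaling $M^{1/2}$ in \cite{Miyamoto} cannot extend to this prior, whatever proposal distribution is chosen.

These results are asymptotic, and the gate counts rely on random access to quantum memory.
Loading the data takes linear time once, so an overall gain in time requires that the data be reused, as they are with a bank of waveforms.
We have not removed the factor $N^{o(1)}$, and we do not claim that the dependence on $K$ is optimal.

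\appendix

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\begin{proof}
In the strip $|\operatorname{Im}u|\le\pi/(2\beta)$, we have $\operatorname{Re}e^{-\beta u}\ge0$.
Thus $g$ is analytic there, with $|g|\le1$.
Consequently,
\begin{equation}
F(\varphi):=g\big(a\tan(\varphi/2)-b\big)
\end{equation}
is analytic and bounded by one within a distance $\varrho=\Omega(1/(1+\beta a))$ of $[-2\pi/3,2\pi/3]$.
Put $r:=\lceil\ln(4/\eta)\rceil$.
Cauchy's estimate gives $|F^{(j)}|\le(r/\varrho)^j$ on this interval for $j\le r$.

Let $\omega$ be the indicator of $[-7\pi/12,7\pi/12]$ convolved with $r+1$ centered uniform densities, each of width $\pi/(6(r+1))$.
Then $\omega$ is of class $C^r$, equals one on $[-\pi/2,\pi/2]$, and vanishes outside $[-2\pi/3,2\pi/3]$.
It satisfies $|\omega^{(j)}|\le(8r)^j$ for $j\le r$.
By the Leibniz rule, the periodic extension of $\omega F$ has $r$th derivative bounded by $(r/\varrho+8r)^r$.

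For $d:=\lceil e(r/\varrho+8r)\rceil$, the Jackson--Favard inequality gives a trigonometric polynomial of degree $d$ within $2e^{-r}\le\eta/2$ of $\omega F$.
Divide it by $1+\eta/2$ and substitute $\varphi=2\arctan u$.
The result is the required $f$.
\end{proof}

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

\begin{proof}
Let $\varphi(u):=\pi^{-1}e^{-u\cdot u}$ on $\mathbb R^2$, and extend the dot product bilinearly to $\mathbb C^2$.
The function $q$ is the convolution of a bounded measurable function with $\varphi^{\otimes M}$, so it is entire.
Moreover,
\begin{equation}
\int|\varphi(u-v_k-iy_k)|\,du=e^{|y_k|^2}.
\end{equation}
Integrate last over the data points with $|y_k|>\eta$.
It suffices to prove the bound $e^{24T\eta}$ when these data points are held at arbitrary real values.
We may therefore assume that $|y_k|\le\eta$ for every $k$, with some of the functions $O_k$ constant.

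Attach to each $k$ a register $\mathbb C\,e_\perp\oplus L^2(\mathbb R^2)$.
Define
\begin{equation}
\psi_{v_k}(u):=\pi^{-1/2}e^{-(u-v_k)\cdot(u-v_k)/2}.
\end{equation}
For real $v$, the run on the random data $v+n''$ has the following purification.
Register $k$ starts in $\psi_{v_k}$.
A query to $k$ applies the unitary $\hat O_k$ that acts on the work space as $O_k(u)$ at position $u$, and as the identity on $e_\perp$.

Let
\begin{equation}
\mathcal R(v_k):=I-(e_\perp-\psi_{v_k})(e_\perp-\psi_{v_k})^{\mathsf T},
\end{equation}
where the transpose involves no complex conjugation.
This operator is entire in $v_k$.
For real $v_k$, it is a reflection that exchanges $e_\perp$ and $\psi_{v_k}$.
Conjugating the whole computation by $\bigotimes_k\mathcal R(v_k)$ does not change the output probabilities.
Afterward, the initial state is independent of $v$, and a query becomes
\begin{equation}
\sum_k\ket k\bra k\otimes\mathcal R(v_k)\,\hat O_k\,\mathcal R(v_k). \label{eq:conj}
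\end{equation}

For $|y_k|\le1$, a Gaussian integral gives
\begin{equation}
\|\psi_{v_k+iy_k}-\psi_{v_k}\|^2=e^{|y_k|^2}-2e^{|y_k|^2/4}+1\le2|y_k|^2 .
\end{equation}
Since $\|e_\perp-\psi_{v_k}\|=\sqrt2$, it follows that
\begin{equation}
\|\mathcal R(v_k+iy_k)\|\le1+4|y_k|+2|y_k|^2\le e^{6\eta}.
\end{equation}
The operator \eqref{eq:conj} is block diagonal in $k$, so its norm at $v+iy$ is at most $e^{12\eta}$.
The final state $\Phi(v)$ is therefore entire, with $\|\Phi(v\pm iy)\|\le e^{12T\eta}$.

Let $\Pi$ be the projector on the specified output.
The function $\langle\Phi(v-iy),\Pi\,\Phi(v+iy)\rangle$ is holomorphic in $v+iy$ and agrees with $q$ at real points.
It thus equals $q(v+iy)$, and its modulus is at most $e^{24T\eta}$.
\end{proof}

\end{document}
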